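\documentclass[smallcondensed]{svjour3}
\usepackage{amsfonts,amssymb,amsmath}
\smartqed
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\sd}{\partial}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\adj}{{\rm adj}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm(\theenumi)}}

\begin{document}

\title{H\"older Metric Subregularity at Almost Every Tilt for DC Functions with a H\"older Smooth Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{H\"older metric subregularity at almost every tilt}
\institute{}
\maketitle

\begin{abstract}
Functions $f=g-h$ on $\R^n$ are considered, where $g$ is proper, lower semicontinuous and convex, and $h$ is convex with a locally $\al$-H\"older gradient, $0<\al\le1$. No semi-algebraic structure is assumed. For almost every linear perturbation (tilt) of $f$, the subdifferential is shown to be strongly H\"older metrically subregular of order $2\al/(1+\al)$ at every critical point, and a \L ojasiewicz type inequality is shown to hold there with exponent $(1+\al)/(4\al)$. For $n\ge2$ and $\al<1$, neither exponent can be improved. The Kurdyka--\L ojasiewicz property holds for almost every tilt if $\al>1/3$, and can fail for a set of tilts of positive measure if $\al<1/3$ and $n\ge2$. Planar examples show that no H\"older order survives if $h$ is only convex and $C^1$, or has a H\"older gradient but is not convex.
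\end{abstract}

\section{Introduction}

This article proves a Sard type theorem for H\"older metric subregularity. It concerns subdifferentials of differences of convex functions (DC functions), one of which has a H\"older continuous gradient, and it determines the order of subregularity which can be guaranteed at almost every value.

Let $q\in(0,1]$. A mapping $F:\R^n\rightrightarrows\R^n$ is \emph{H\"older metrically subregular} of order $q$ at $(\bx,\by)\in\gph F$ if, for some $\tau>0$,
\begin{equation}\label{sr}
\tau d(x,F^{-1}(\by))\le(d(\by,F(x)))^q\quad\mbox{for all }x\mbox{ near }\bx.
\end{equation}
The property is called \emph{strong} if $\bx$ is also isolated in $F^{-1}(\by)$. A function $f$ has the \emph{Kurdyka--\L ojasiewicz (KL) property} at $\bx$ if
\begin{equation}\label{KL}
\omega'(f(x)-f(\bx))\,d(0,\sd f(x))\ge1
\end{equation}
for all $x$ near $\bx$ with $0<f(x)-f(\bx)<\eta$. Here $\eta>0$, and $\omega$ is some continuous concave function on $[0,\eta)$ which vanishes at $0$ and is $C^1$ on $(0,\eta)$.

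Both properties serve as hypotheses in the convergence analysis of algorithms; cf.\ \cite{AB,LM,LHP}. Kruger \cite{Kru} classified the criteria for \eqref{sr} in terms of slopes; see also \cite{KLYZ}. He pointed out that these criteria are hard to check, and proposed turning to classes of mappings with special structure. This raises the question of which structure forces \eqref{sr} to hold, and with which order.

For semi-algebraic mappings with closed graph, the \L ojasiewicz inequality provides some order at every point, and the order is $1$ at almost every value \cite{Iof}. For $F=\sd f$, varying the value $\by$ amounts to passing to the \emph{tilted} function
\[
f_{\by}:=f-\la\by,\cdot\ra,
\]
and the semi-algebraic theory of typical tilts is developed in \cite{DIL}. Another known case is that of a convex function minus a function with a Lipschitz gradient. The graph of $\sd f$ then has a Lipschitz (Minty) parametrization, and the area formula gives strong subregularity of order $1$ for almost every tilt; cf.\ \cite{Mig,DL}. This argument breaks down when the gradient is only H\"older continuous. Morse--Sard theorems for H\"older classes (cf.\ \cite{FKR}) do not apply either, because they require the mapping to be differentiable.

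Except in Section~\ref{Sharp}, we assume that $f=g-h$, where
\begin{itemize}
\item[(A1)] $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
\item[(A2)] $h:\R^n\to\R$ is convex and differentiable, and $\nabla h$ is locally H\"older continuous with exponent $\al\in(0,1]$.
\end{itemize}
For instance, $h(x)$ can be the mean of $|\la a,x\ra-b|^{1+\al}$ under any compactly supported distribution of $(a,b)$. The Fr\'echet and limiting subdifferentials of $f$ both equal $\sd f=\sd g-\nabla h$. From now on,
\[
q:=\frac{2\al}{1+\al}.
\]

The main result, Theorem~\ref{T1}, states that, for almost every $\by$ and \emph{every} critical point $\bx$ of $f_{\by}$, there is a $c>0$ such that
\begin{equation}\label{main}
\|x-\bx\|\le c\|y-\by\|^q,\qquad |f_{\by}(x)-f_{\by}(\bx)|\le c\|y-\by\|^{2q}
\end{equation}
for all $(x,y)\in\gph\sd f$ near $(\bx,\by)$. The exponents do not depend on the dimension. By Theorem~\ref{T2}, they are optimal when $n\ge2$ and $\al<1$, even at global minimizers. Thus a H\"older order below $1$, which in semi-algebraic problems is needed only for exceptional tilts, can be needed here on a set of positive measure. For $n\ge2$, the value $\al=1/3$ is the threshold for the KL property to hold at almost every tilt; the case $\al=1/3$ itself is not decided here. For almost every tilt, we also obtain convergence rates for bounded sequences generated by the DC algorithm. Rates for subanalytic data were established in \cite{LHP}.

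The closest earlier work on DC functions comes from convex and integral geometry. Pavlica and Zaj\'\i\v cek \cite{PZ} related their tangent hyperplanes to the theorem of Ewald, Larman and Rogers \cite{ELR} on segments in convex surfaces. Pokorn\'y and Rataj \cite{PR} showed that DC functions carry Monge--Amp\`ere currents. Fu, Pokorn\'y and Rataj \cite{FPR} bounded the $n$-dimensional Minkowski content of their subdifferential graphs. Such bounds make critical points isolated for almost every tilt, but they do not imply any H\"older estimate; see Theorem~\ref{T2}(ii).

Our Section~\ref{S2} is a localized version of the cap covering method of \cite{ELR,FPR}, based on Macbeath regions \cite{Mac}. Lemma~\ref{Jac} is an elementary form of the bounds on Hessian minors in \cite{PR} and of the fact that slices of currents have bounded variation \cite{AK}. To our knowledge, the degree argument in Proposition~\ref{Deg}, the summation over scales in Theorem~\ref{T1}, and the examples are new.

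The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\B$, and $B_\rho(y):=y+\rho\B$. We write $|A|$ for the Lebesgue outer measure, $DY$ for the Jacobian matrix, $\adj$ for the adjugate matrix, and $\deg$ for the Brouwer degree \cite{FG}. The $\eps$-subdifferential of convex analysis is $\sd_\eps$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Two standard facts will be needed. Short proofs are included. The second fact goes back to Calder\'on and Zygmund \cite{CZ}.

\begin{lemma}\label{coco}
For every ball there is a $C$ such that, for all $x,x'$ in it,
\[
\|\nabla h(x')-\nabla h(x)\|^{2/q}\le C\bigl(h(x')-h(x)-\la\nabla h(x),x'-x\ra\bigr).
\]
\end{lemma}

\begin{proof}
Put $k:=h-h(x)-\la\nabla h(x),\cdot-x\ra\ge0$ and $b:=\nabla k(x')$, and assume $b\ne0$. There is an $L\ge\|b\|$, depending only on $h$ and the ball, such that $k(x'+w)\le k(x')+\la b,w\ra+L\|w\|^{1+\al}$ for $w\in\B$. Take $w=-tb/\|b\|$ with $t=(\|b\|/2L)^{1/\al}$. This gives $k(x')\ge t\|b\|/2$, and $1+1/\al=2/q$.
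\qed\end{proof}

\begin{lemma}\label{Lus}
Let $W$ be an open ball and $S\in W^{1,1}_{\rm loc}(W)$, and suppose that the second distributional derivatives of $S$ are finite measures. There are countably many functions $\psi:\R^n\to\R$ with Lipschitz gradients such that, for almost every $y\in W$, one of them satisfies $\psi(y)=S(y)$ and $\nabla\psi(y)=\nabla S(y)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the total variation of the Hessian of $S$. Let $W_k$ consist of the common Lebesgue points $y$ of $S$ and $\nabla S$ such that $B_{2/k}(y)\subset W$, $|S(y)|+\|\nabla S(y)\|\le k$, and $\nu(B_\rho(y))\le k\rho^n$ for $\rho\le2/k$. The sets $W_k$ cover almost all of $W$.

Let $y\in W_k$ and $\rho\le2/k$. Two applications of the Poincar\'e inequality give an affine function $P$ such that the mean of $|S-P|+\rho\|\nabla S-\nabla P\|$ over $B_\rho(y)$ is at most $Ck\rho^2$. Summing over the radii $2^{-i}\rho$ shows that one can take $P=P_y:=S(y)+\la\nabla S(y),\cdot-y\ra$.

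If $y,y'\in W_k$ and $\rho:=\|y-y'\|\le1/k$, then the mean of $|P_y-P_{y'}|$ over $B_\rho(y)$ is at most $Ck\rho^2$. Hence the affine function $P_y-P_{y'}$ has value $O(\rho^2)$ at $y$ and gradient $O(\rho)$, uniformly on $W_k$. For $\rho>1/k$, these bounds hold by boundedness. Whitney's extension theorem \cite[Chapter~VI]{Ste} now gives a function $\psi$ which serves all of $W_k$.
\qed\end{proof}

In Section~\ref{S2}, we parametrize the graph of $\sd f$ and estimate the volumes of its projections. Section~\ref{S3} shows that, for almost every tilt, all critical points lie on countably many smooth branches. The main theorem, its consequences and the examples are given in Section~\ref{S4}.

\section{Cells and volume estimates}\label{S2}

Put $\Phi:=g+h+\frac12\|\cdot\|^2$. Its conjugate $\Phi^*$ is finite and has a $1$-Lipschitz gradient. For $u\in\R^n$, define
\begin{gather*}
X(u):=\nabla\Phi^*(u),\qquad Y(u):=u-X(u)-2\nabla h(X(u)),\\
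\ell(u):=\la Y(u),X(u)\ra-f(X(u)).
\end{gather*}
We have $x=X(u)$ if and only if $u\in x+\sd g(x)+\nabla h(x)$. Hence $(X,Y)$ is a homeomorphism of $\R^n$ onto $\gph\sd f$, with inverse $(x,y)\mapsto y+x+2\nabla h(x)$. The function $\ell$ is continuous, because
\begin{equation}\label{ell}
\ell=\Phi^*-\tfrac12\|X\|^2+2h(X)-2\la\nabla h(X),X\ra.
\end{equation}

The mapping $Y$ need not be Lipschitz. At each fixed scale, however, it behaves like a Lipschitz mapping with respect to a variable norm. Set
\[
E(u,w):=\Phi^*(u+w)-\Phi^*(u)-\la X(u),w\ra,\qquad \Delta(u,w):=E(u,w)+E(u,-w).
\]
Both functions are convex and nonnegative in $w$ and vanish at $w=0$. By the Fenchel equality,
\begin{equation}\label{eps}
E(u,w)\le\eps\quad\Longleftrightarrow\quad u+w\in\sd_\eps\Phi(X(u)).
\end{equation}
Given $\de\in(0,1]$, the \emph{cell} at $u$ is the symmetric convex body
\[
M_\de(u):=\{w\mid \Delta(u,w)\le\de^2,\ \|w\|\le\de^q\}.
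\]
Since $\Delta(u,w)\le\|w\|^2$, we have
\begin{equation}\label{size}
\de\B\subset M_\de(u)\subset\de^q\B.
\end{equation}
Let $\|\cdot\|_u$ be the norm with unit ball $M_\de(u)$; the dependence on $\de$ is suppressed. Below, $B$ is an arbitrary open ball in $\R^n$. Constants may depend on $n,g,h,B$, but not on $\de$.

\begin{proposition}[Oscillation on a cell]\label{Cell}
\begin{enumerate}
\item If $\|u'-u\|_u\le1/8$, then $\frac14\|\cdot\|_u\le\|\cdot\|_{u'}\le4\|\cdot\|_u$.
\item There is a constant $C_0$ such that, if $u\in B$, $\|u'-u\|_u\le1/2$, $x=X(u)$ and $x'=X(u')$, then
\begin{gather*}
\|x'-x\|\le\de,\qquad \|Y(u')-Y(u)\|_u\le C_0,\\
|f(x')-f(x)-\la Y(u),x'-x\ra|\le\de^2.
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
Put $a:=u'-u$ and suppose that $\|a\|_u\le1/2$.

(i) If $w\in M_\de(u)$, then $a\pm w/2\in M_\de(u)$, so
\[
\Delta(u',w/2)=E(u,a+w/2)+E(u,a-w/2)-2E(u,a)\le2\de^2.
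\]
Thus $w/4\in M_\de(u')$, that is, $\|\cdot\|_{u'}\le4\|\cdot\|_u$. If $\|a\|_u\le1/8$, it follows that $\|a\|_{u'}\le1/2$, and we can interchange $u$ and $u'$.

(ii) The gradient of $E(u,\cdot)$ at $a$ is $x'-x$. Hence
\[
\la a,x'-x\ra\le E(u,2a)-E(u,a)\le\de^2.
\]
Write $u=x+p+\nabla h(x)$ and $u'=x'+p'+\nabla h(x')$ with $p\in\sd g(x)$ and $p'\in\sd g(x')$. Put $b:=\nabla h(x')-\nabla h(x)$. Then
\begin{equation}\label{three}
\|x'-x\|^2+\la p'-p,x'-x\ra+\la b,x'-x\ra\le\de^2,
\end{equation}
and all three terms are nonnegative. This gives $\|x'-x\|\le\de$. It also shows that $g(x')-g(x)-\la p,x'-x\ra$ and $h(x')-h(x)-\la\nabla h(x),x'-x\ra$ both lie in $[0,\de^2]$. Since $Y(u)=p-\nabla h(x)$, the estimate for $f$ follows. By Lemma~\ref{coco}, $\|b\|\le C\de^q$.

If $k$ is convex, $\xi\in\sd k(x)$ and $\xi'\in\sd k(x')$, then $\xi'\in\sd_\eps k(x)$ with $\eps=\la\xi'-\xi,x'-x\ra$. Apply this to $h$ and to $g+\frac12\|\cdot\|^2$. By \eqref{three}, both
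\[
u+b=(x+p)+\nabla h(x')\quad\mbox{and}\quad u+a-b=(x'+p')+\nabla h(x)
\]
belong to $\sd_{\de^2}\Phi(x)$. By \eqref{eps}, $E(u,b)\le\de^2$ and $E(u,a-b)\le\de^2$. Since also $E(u,-a)\le\de^2$, convexity gives $E(u,-b/2)\le\de^2$. Consequently $\Delta(u,b/2)\le3\de^2/2$ and $\Delta(u,b/3)\le\de^2$. Together with $\|b\|\le C\de^q$, this yields $\|b\|_u\le C$. It remains to use $Y(u')-Y(u)=a-(x'-x)-2b$ and \eqref{size}.
\qed\end{proof}

\begin{lemma}[Covering]\label{Net}
Let $\theta:=1/200$, $\emptyset\ne A\subset B$ and $\de\in(0,1]$. There are finitely many points $u_i\in A$ such that, with $M_i:=M_\de(u_i)$, the sets $u_i+\theta M_i$ are disjoint and the open sets
\[
Q_i:=\{u\mid\|u-u_i\|_{u_i}<1/8\}
\]
cover $A$. No point belongs to more than $(4/\theta)^n$ of the sets $Q_i$.
\end{lemma}

\begin{proof}
Take a maximal family for which the sets $u_i+\theta M_i$ are disjoint. It is finite by \eqref{size}. If $u\in A$, then $u+\theta M_\de(u)$ meets some $u_i+\theta M_i$. Proposition~\ref{Cell}(i), used twice, gives $\|u-u_i\|_{u_i}\le17\theta<1/8$. Finally, if $z\in Q_i$, then
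\[
u_i+\tfrac\theta4M_\de(z)\subset u_i+\theta M_i\subset z+M_\de(z).
\]
Comparing volumes bounds the overlap.
\qed\end{proof}

\begin{proposition}[Volume estimates]\label{Vol}
Let $A\subset B$.
\begin{enumerate}
\item For all $\de\in(0,1]$, \ $|Y(A)+\de\B|\le C\,\bigl|\bigcup_{u\in A}(u+\frac12M_\de(u))\bigr|$.
\item $|Y(A)|\le C|A|$.
\item For almost every $y$, the set $Y^{-1}(y)\cap B$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the notation of Lemma~\ref{Net}, the sets $Y(u_i)+(C_0+1)M_i$ cover $Y(A)+\de\B$. The sets $u_i+\theta M_i$ are disjoint and lie in the union on the right-hand side.

(ii) For compact $A$, let $\de\downarrow0$ in (i) and use \eqref{size}. Open sets follow by exhaustion, and arbitrary sets by outer regularity.

(iii) Let $N_j(y)$ be the number of closed dyadic cubes $Q$ of side $2^{-j}$ with $y\in Y(Q\cap B)$. By (ii), $\int N_j\le C|B|$. If $Y^{-1}(y)\cap B$ is infinite, then $N_j(y)\to\infty$. By Fatou's lemma, such points $y$ form a null set.
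\qed\end{proof}

\section{Degree and smooth branches}\label{S3}

Call a pair of open balls $(\Omega,W)$ \emph{admissible} if $\overline W\cap Y(\sd\Omega)=\emptyset$. For such a pair, put $d:=\deg(Y,\Omega,W)$, and let $V$ be the set of $y\in W$ having exactly one preimage under $Y$ in $\Omega$. This preimage is denoted by $u(y)$.

\subsection{Jacobians}

The next lemma provides a substitute for $\det(DY+\tau I)$.

\begin{lemma}\label{Jac}
There are bounded measurable functions $c_0,\dots,c_{n-1}$ on $\R^n$ such that $J_\tau:=\tau^n+\sum_{i<n}c_i\tau^i$ has the following properties.
\begin{enumerate}
\item Let $\tau\in\R$ and $Y_\tau(u):=Y(u)+\tau u$. Let $O$ and $W'$ be bounded open sets, with $W'$ connected and disjoint from $Y_\tau(\sd O)$. Then
\[
\int_{O\cap Y_\tau^{-1}(W')}J_\tau=\deg(Y_\tau,O,W')\,|W'|.
\]
\item For every admissible pair $(\Omega,W)$, there is a function $S$ satisfying the assumptions of Lemma~\ref{Lus} such that, for almost every $y\in V$,
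\[
S(y)=d\,\ell(u(y)),\qquad \nabla S(y)=d\,X(u(y)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_j,h_j$ be the Moreau envelopes of $g,h$ with parameter $1/j$, convolved with an even smooth probability density supported in $j^{-2}\B$. They are smooth and convex, and they differ from the envelopes by a quantity tending to zero uniformly. Define $f_j,\Phi_j,X_j,Y_j,\ell_j$ from $g_j,h_j$ as above.

The envelopes increase to $g$ and $h$. Hence $\Phi_j$ epi-converges to $\Phi$, and $\Phi_j^*\to\Phi^*$ and $h_j\to h$ locally uniformly \cite[Theorems~7.17 and 11.34]{RW}. The gradients also converge locally uniformly \cite[Theorem~25.7]{Roc}. In view of \eqref{ell}, $(X_j,Y_j,\ell_j)\to(X,Y,\ell)$ locally uniformly.

At the point $X_j(u)$, put $G:=\nabla^2\Phi_j$ and $T:=G^{-1/2}\nabla^2f_j\,G^{-1/2}$. Then $G\succeq I$, and $T$ is symmetric with $\|T\|\le1$. Since $Y_j=\nabla f_j\circ X_j$, we have $DX_j=G^{-1}$ and $DY_j=G^{1/2}TG^{-1/2}$. Therefore
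\begin{equation}\label{minors}
\|DX_j\,\adj DY_j\|=\|G^{-1/2}(\adj T)G^{-1/2}\|\le1,\qquad D\ell_j=X_j^\top DY_j.
\end{equation}
The monic polynomials $\det(DY_j+\tau I)=\det(T+\tau I)$ have uniformly bounded coefficients. Pass to a subsequence along which these coefficients converge weakly$^*$ in $L^\infty(\R^n)$. The limits define $J_\tau$.

(i) Let $\zeta$ be continuous with compact support in $W'$. For large $j$, the degree formula for smooth mappings gives
\[
\int_O\zeta(Y_j(u)+\tau u)\det(DY_j(u)+\tau I)\,du=\deg(Y_\tau,O,W')\int\zeta.
\]
Let $j\to\infty$, and then let $\zeta$ increase to the indicator of $W'$.

(ii) For a continuous function $a$, let $S[a]$ be the image under $Y$ of the measure $aJ_0\,du$ on $\Omega$, restricted to $W$. By (i), $S[1]$ is $d$ times the Lebesgue measure.

Let $\zeta\in C_c^\infty(W)$. For large $j$, the function $\zeta\circ Y_j$ vanishes near $\sd\Omega$. The columns of $\adj DY_j$ are divergence free, so, for every smooth scalar function $a$,
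\[
\int_\Omega a\,D\zeta(Y_j)\det DY_j=-\int_\Omega\zeta(Y_j)\,Da\,\adj DY_j.
\]
Take for $a$ the coordinates of $X_j$ and then $\ell_j$, use \eqref{minors}, and pass to the limit. We find that the distributional derivatives of $S[X]$ are finite measures and that $\nabla S[\ell]=S[X]$. In particular, $S[X]$ and $S:=S[\ell]$ are locally integrable functions, and $S$ satisfies the assumptions of Lemma~\ref{Lus}.

Let $a$ be $\ell$ or $X$, and put $A_\rho:=\Omega\cap Y^{-1}(B_\rho(y))$. Almost every $y\in V$ is a Lebesgue point of $S[a]$ and satisfies $|A_\rho|=O(\rho^n)$; the latter follows by differentiating the image of the Lebesgue measure on $\Omega$. By compactness, $A_\rho$ shrinks to $u(y)$ as $\rho\downarrow0$. Thus
\[
\frac{S[a](B_\rho(y))}{|B_\rho(y)|}-d\,a(u(y))=\frac1{|B_\rho(y)|}\int_{A_\rho}\bigl(a-a(u(y))\bigr)J_0\to0.
\]
\qed\end{proof}

\subsection{Nonvanishing of the degree}

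Part (ii) of the lemma carries no information when $d=0$. We show that this case is negligible. The idea is to isolate a preimage within a bounded number of cells, and there deform $Y$ to a mapping whose Jacobian essentially has one sign.

\begin{proposition}\label{Deg}
If $(\Omega,W)$ is admissible and $|V|>0$, then $d\ne0$.
\end{proposition}

\begin{proof}
Choose $B\supset\overline\Omega+\B$. For $\de\in(0,1]$, apply Lemma~\ref{Net} to $A=\overline\Omega$, and put
\[
H_i:=Y(u_i)+(C_0+1)M_i,\qquad I(y):=\{i\mid y\in H_i\}.
\]
Note that $\sum_i|M_i|\le C$. We discard four sets of values $y$, each of measure at most $|V|/5$. The sets may depend on $\de$, but the parameters defining them do not.

1) Since $\int\#I(y)\,dy\le C$, there is an integer $N$ such that $\#I(y)\le N$ outside a set of measure at most $|V|/5$. Discard this set. Put $\kappa:=16^N$, and fix $\tau\in(0,1/(4N\kappa^2))$ such that $J_\tau\ne0$ almost everywhere. This is possible by Fubini's theorem, since $J_\tau$ is monic in $\tau$.

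2) Cover each set $Y(u_i)+C_0M_i$ by $L$ closed sets $P_{ik}$ of diameter at most $1/(4\kappa)$ in the norm $\|\cdot\|_{u_i}$. Here $L$ depends only on $n,C_0,\kappa$. Call $Q_i\cap Y^{-1}(P_{ik})$ \emph{light} if its measure is at most $\sigma|M_i|$. The union of the light sets has measure at most $CL\sigma$. By Proposition~\ref{Vol}(ii), we can fix $\sigma>0$ so small that the image of this union under $Y$ has measure at most $|V|/5$. Discard this image.

3) For $\beta,\eps>0$, take a continuous function $\tilde J$ on $\overline B$ with $\int_B|J_\tau-\tilde J|\le\eps^2$. Then
\[
|\{u\in B\mid|\tilde J(u)|<\beta\}|\le|\{u\in B\mid|J_\tau(u)|<2\beta\}|+\eps^2/\beta.
\]
If $\beta$ is small and then $\eps$ is small, the image under $Y$ of the set on the left has measure at most $|V|/5$. Discard this image.

4) Call $i$ \emph{bad} if $\int_{Q_i}|J_\tau-\tilde J|>\eps|M_i|$. By the bounded overlap of the sets $Q_i$, the union of the sets $H_i$ with bad $i$ has measure at most $C\eps$. Discard this union.

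We fix $\beta$, then $\eps$, then $\tilde J$ so that 3) applies, $C\eps\le|V|/5$, and
\begin{equation}\label{epsN}
\eps N\kappa^n<\beta\sigma/2.
\end{equation}
Finally, take $\de$ so small that $N\de^q$ is less than the distance between $\sd\Omega$ and $\overline\Omega\cap Y^{-1}(\overline W)$, and that $\tilde J$ oscillates by at most $\beta/2$ on sets of diameter $N\de^q$.

Some $y\in V$ has not been discarded. Put $\bar u:=u(y)$, choose $i_0$ with $\bar u\in Q_{i_0}$, and write $\|\cdot\|_0:=\|\cdot\|_{u_{i_0}}$. By Proposition~\ref{Cell}(ii), $i_0\in I(y)$. Let $O$ be the connected component of $\bigcup_{i\in I(y)}Q_i$ containing $Q_{i_0}$. Its diameter is at most $N\de^q$. Hence $\overline O\subset\Omega$ and, by excision, $\deg(Y,O,y)=d$.

The norms associated with two intersecting sets $Q_i$ differ by a factor of at most $16$. Thus, if $Q_i$ meets $O$, then $\|\cdot\|_{u_i}$ and $\|\cdot\|_0$ differ by a factor of at most $\kappa$. In particular,
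\begin{equation}\label{h1}
\tau\|z-\bar u\|_0\le\tau N\kappa<1/(4\kappa)\quad\mbox{for all }z\in\overline O.
\end{equation}
Each $z\in\sd O$ belongs to some $Q_i$. This set meets $O$, and $i\notin I(y)$ because $z\notin O$. Therefore $\|Y(z)-y\|_{u_i}>(C_0+1)-C_0=1$, and
\begin{equation}\label{h2}
\|Y(z)-y\|_0>1/\kappa\quad\mbox{for all }z\in\sd O.
\end{equation}

Let $W':=\{y'\mid\|y'-y\|_0<1/(2\kappa)\}$. By \eqref{h1} and \eqref{h2}, the homotopy $z\mapsto Y(z)+t(z-\bar u)$, $0\le t\le\tau$, keeps the image of $\sd O$ outside $W'$. Lemma~\ref{Jac}(i), applied to $W'+\tau\bar u$, gives
\[
d\,|W'|=\int_ZJ_\tau,\qquad Z:=\{z\in O\mid Y(z)+\tau(z-\bar u)\in W'\}.
\]
Choose $k$ with $y\in P_{i_0k}$. By \eqref{h1}, $Z$ contains $Q_{i_0}\cap Y^{-1}(P_{i_0k})$. This set contains $\bar u$, so it is not light, and $|Z|\ge\sigma|M_{i_0}|$. Since $|\tilde J(\bar u)|\ge\beta$, the function $\tilde J$ has constant sign and modulus at least $\beta/2$ on $O$. No index in $I(y)$ is bad. Hence, by \eqref{epsN},
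\[
\Bigl|\int_ZJ_\tau\Bigr|\ge\frac\beta2|Z|-\int_O|J_\tau-\tilde J|\ge\Bigl(\frac{\beta\sigma}2-\eps N\kappa^n\Bigr)|M_{i_0}|>0.
\]
\qed\end{proof}

\subsection{Smooth branches}

\begin{proposition}\label{Br}
There is a countable family $\Psi$ of functions on $\R^n$ with Lipschitz gradients such that, for almost every $y$ and every $u\in Y^{-1}(y)$, some $\psi\in\Psi$ satisfies $\psi(y)=\ell(u)$ and $\nabla\psi(y)=X(u)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{Vol}(iii), for almost every $y$ each $u\in Y^{-1}(y)$ is isolated in this set. Then $y\in V$ and $u=u(y)$ for some admissible pair of balls with rational centres and radii. There are countably many such pairs, and those with $|V|=0$ can be ignored. For each remaining pair, $d\ne0$ by Proposition~\ref{Deg}. Apply Lemma~\ref{Lus} to $S/d$, where $S$ is given by Lemma~\ref{Jac}(ii).
\qed\end{proof}

\section{H\"older metric subregularity}\label{S4}

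\subsection{Almost every tilt}

Proposition~\ref{Br} describes only the points of $\gph\sd f$ lying over typical values, whereas \eqref{sr} involves all nearby points. To reach them, we divide the graph into layers according to the distance from a branch, and estimate the projection of each layer.

\begin{theorem}\label{T1}
Suppose {\rm(A1)} and {\rm(A2)} hold, and $q=2\al/(1+\al)$. There is a null set $\mathcal N\subset\R^n$ such that, for every $\by\notin\mathcal N$ and every $\bx\in(\sd f)^{-1}(\by)$, inequalities \eqref{main} hold with some $c>0$ for all $(x,y)\in\gph\sd f$ near $(\bx,\by)$.
\end{theorem}

\begin{proof}
Fix $\psi\in\Psi$ and an open ball $B$ with centre $0$ and integer radius. Constants may now depend on $\psi$ too. Consider the continuous function
\[
R(u):=\max\bigl\{\|X(u)-\nabla\psi(Y(u))\|,\ |\ell(u)-\psi(Y(u))|^{1/2}\bigr\}.
\]
Let $\de\in(0,1]$, $u\in B$ and $u'\in u+\frac12M_\de(u)$. Write $(x,y)$ and $(x',y')$ for the corresponding points of the graph. By Proposition~\ref{Cell}(ii) and \eqref{size}, $\|x'-x\|+\|y'-y\|\le C\de^q$, and
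\begin{align*}
\ell(u')-\ell(u)&=\la y'-y,x'\ra-\bigl(f(x')-f(x)-\la y,x'-x\ra\bigr)\\
&=\la y'-y,x\ra+O(\de^{2q}),\\
\psi(y')-\psi(y)&=\la y'-y,\nabla\psi(y)\ra+O(\de^{2q}).
\end{align*}
So, between $u$ and $u'$, the function $X-\nabla\psi\circ Y$ changes by at most $C\de^q$, and $\ell-\psi\circ Y$ changes by at most $C(\de^qR(u)+\de^{2q})$. Consequently, there is an $\eps\in(0,1)$, independent of $u,u',\de$, such that
\begin{equation}\label{layer}
\de^q\le\eps R(u)\quad\Longrightarrow\quad R(u)/2\le R(u')\le2R(u).
\end{equation}

For $j\ge1$, put
\[
A_j:=\{u\in B\mid2^{-j}\le R(u)<2^{1-j}\},\qquad \de_j:=(\eps2^{-j})^{1/q}.
\]
By Proposition~\ref{Vol}(i) and \eqref{layer},
\[
\sum_j|Y(A_j)+\de_j\B|\le C\sum_j|\{u\in B+\B\mid2^{-j-1}\le R(u)<2^{2-j}\}|\le3C|B+\B|.
\]
By the Borel--Cantelli lemma, almost every $\by$ belongs to only finitely many of the sets $Y(A_j)+\de_j\B$. For such a point $\by$,
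\begin{equation}\label{R}
R(u)\le(2/\eps)\|Y(u)-\by\|^q\quad\mbox{for all }u\in B\mbox{ with }R(u)\mbox{ small enough}.
\end{equation}

Let $\mathcal N$ be the union of the exceptional sets for the countably many pairs $(\psi,B)$ and the exceptional set of Proposition~\ref{Br}. Let $\by\notin\mathcal N$ and $(\bx,\by)=(X(\bar u),Y(\bar u))$. Choose $B\ni\bar u$ and $\psi\in\Psi$ with $R(\bar u)=0$. Then \eqref{R} holds for all $u$ near $\bar u$, and these $u$ parametrize all points $(x,y)$ of the graph near $(\bx,\by)$. Since $\nabla\psi(\by)=\bx$,
\[
\|x-\bx\|\le R(u)+\|\nabla\psi(y)-\nabla\psi(\by)\|\le C\|y-\by\|^q.
\]
Since $\psi(\by)=-f_{\by}(\bx)$,
\[
f_{\by}(x)-f_{\by}(\bx)=\bigl(\psi(y)-\ell(u)\bigr)-\bigl(\psi(y)-\psi(\by)-\la\bx,y-\by\ra\bigr)+\la y-\by,x-\bx\ra.
\]
Each of the three terms on the right is $O(\|y-\by\|^{2q})$.
\qed\end{proof}

\begin{corollary}[Subregularity and the KL property]\label{C1}
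Under the assumptions of Theorem~\ref{T1}, let $\by\notin\mathcal N$ and $\by\in\sd f(\bx)$.
\begin{enumerate}
\item The mapping $\sd f$ is strongly H\"older metrically subregular of order $2\al/(1+\al)$ at $(\bx,\by)$.
\item There is a $C$ such that, for all $x$ near $\bx$ with $|f_{\by}(x)-f_{\by}(\bx)|\le1$,
\begin{equation}\label{Loj}
|f_{\by}(x)-f_{\by}(\bx)|^{\frac{1+\al}{4\al}}\le C\,d(0,\sd f_{\by}(x)).
\end{equation}
\item If $\al>1/3$, then $f_{\by}$ has the KL property at $\bx$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) and (ii), subgradients near $\by$ are covered by \eqref{main}. The others are handled by increasing the constant, since the left-hand sides are bounded. If $\al>1/3$, then $2q>1$, and \eqref{Loj} gives \eqref{KL} with $\omega(t)=C't^{1-1/(2q)}$ for a suitable $C'$.
\qed\end{proof}

A rate for the DC algorithm follows for every $\al\in(0,1)$, including the range in which the KL property may fail. We do not claim that this rate is optimal.

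\begin{corollary}[DC algorithm]
Suppose {\rm(A1)} and {\rm(A2)} hold with $\al<1$, and $\by\notin\mathcal N$. Every bounded sequence satisfying $\by+\nabla h(x_{k-1})\in\sd g(x_k)$ for all $k\ge1$ converges to a critical point $\bx$ of $f_{\by}$. With $\gamma:=q^2/(1-q^2)$,
\[
f_{\by}(x_k)-f_{\by}(\bx)=O(k^{-\gamma}),\qquad\|x_k-\bx\|=O(k^{-\gamma q^2/2}).
\]
\end{corollary}

\begin{proof}
Put $\rho_k:=\|\nabla h(x_k)-\nabla h(x_{k-1})\|$, so that $d(\by,\sd f(x_k))\le\rho_k$. For $k\ge2$, the convexity of $g$ and Lemma~\ref{coco} give
\[
f_{\by}(x_{k-1})-f_{\by}(x_k)\ge h(x_k)-h(x_{k-1})-\la\nabla h(x_{k-1}),x_k-x_{k-1}\ra\ge c\rho_k^{2/q}.
\]
As $f$ is bounded below on bounded sets, $\rho_k\to0$. The cluster points of $(x_k)$ are therefore critical, and by Corollary~\ref{C1}(i) there are finitely many of them. The cluster set of $(\nabla h(x_k))$ is finite and connected, so $\nabla h(x_k)\to z$ for some $z$. All cluster points of $(x_k)$ lie in the convex set $\{x\mid\nabla h(x)=z,\ \by+z\in\sd g(x)\}$. This set consists of isolated critical points, so it is a singleton $\{\bx\}$.

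By \eqref{main}, $e_k:=f_{\by}(x_k)-f_{\by}(\bx)$ decreases to $0$, and $e_{k-1}-e_k\ge ce_k^{1/q^2}$ for large $k$. Treating the cases $e_k\le e_{k-1}/2$ and $e_k>e_{k-1}/2$ separately, as in \cite{AB}, we obtain $e_k^{-1/\gamma}-e_{k-1}^{-1/\gamma}\ge c$ as long as $e_k>0$. This proves the first estimate. The second follows from $\|x_k-\bx\|\le C\rho_k^q\le Ce_{k-1}^{q^2/2}$.
\qed\end{proof}

\subsection{Sharpness}\label{Sharp}

In this subsection, the assumptions on the functions are specified in each statement.

\begin{theorem}\label{T2}
Let $n\ge2$.
\begin{enumerate}
\item For every $\al\in(0,1)$, there are convex functions $g,h$ on $\R^n$, both with locally $\al$-H\"older gradients, such that the following holds for $f=g-h$ and all $\by$ in a set of positive measure. The function $f_{\by}$ has a unique critical point $\bx$, which is its global minimizer. The mapping $\nabla f$ is not H\"older metrically subregular at $(\bx,\by)$ of any order greater than $2\al/(1+\al)$, and \eqref{Loj} fails with any smaller exponent. If $\al<1/3$, then $f_{\by}$ does not have the KL property at $\bx$.
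\item There are convex $C^1$ functions $g,h$ on $\R^n$ such that, for $f=g-h$ and all $\by$ in a set of positive measure, $f_{\by}$ has a unique critical point $\bx$, and $\nabla f$ is not H\"older metrically subregular of any order at $(\bx,\by)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $n=2$, since one can add to $g$ half the squared norm of the remaining variables. We write $x=(s,t)$.

\emph{Scales.} Let $\beta_j:=1/\al$ in case (i), and $\beta_j:=j+1$ in case (ii). Starting from $m_0=\xi_0=1$, we choose negative integer powers $m_j$ of $2$ and put
\[
\xi_j:=m_j^{\beta_j},\quad r_j:=m_j\frac{\xi_{j-1}}{m_{j-1}},\quad\lambda_j:=2^{j+4}\sqrt{m_j\xi_j},\quad\de_j:=2^{j+4}\lambda_j\qquad(j\ge1).
\]
Since $\beta_j>1$, the numbers $m_j$ can be taken to decrease so fast that $m_j\le m_{j-1}/4$, $\xi_j\le r_j/2$, $2\de_j<m_j$, $m_{j+1}\le\lambda_j$, and
\begin{equation}\label{asym}
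r_j=m_j^{1+o(1)},\qquad\de_j=m_j^{(1+\beta_j)/2+o(1)}.
\end{equation}

\emph{Functions of $s$.} The interval of rank $0$ is $[0,1]$. Divide each interval of rank $j-1$ into $m_{j-1}/m_j$ parts of length $r_j$, and place a closed interval of length $\xi_j$ at the centre of each part. These are the intervals of rank $j$. They are at least $r_j/2$ apart; let $\Sigma_j$ be their union. Let $\mu$ be the probability measure giving mass $m_j$ to every interval of rank $j$, for all $j$, and let $\mu_j$ be the uniform probability measure on $\Sigma_j$. Define convex $C^1$ functions $a,b$, vanishing for $s\le0$, by
\[
a''=\mu,\qquad b''=\sum_{j\ge1}2^{-j}\mu_j.
\]
In case (i), consider an interval $I$ with $\xi_j\le|I|<\xi_{j-1}$. Its mass under $\mu$, or under $\mu_i$ with $i\ge j$, is at most $(|I|/r_j+2)m_j\le3|I|^\al$. For $i<j$, we have $\mu_i(I)\le\xi_i^{\al-1}|I|\le|I|^\al$. So $a'$ and $b'$ are $\al$-H\"older.

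Let $\sigma_j$ take the values $1,-1,-1,1$ on the successive quarters of each interval of rank $j$. Define $w_j$, vanishing for $s\le0$, by $w_j''=12\sigma_j\mu$. The restrictions of $\mu$ to the four quarters are equally spaced translates of one another. Hence $\sigma_j\mu$ has zero mass and zero first moment on each interval of rank $j$. It follows that $w_j\in C^1$ vanishes outside $\Sigma_j$, and
\[
|w_j'|\le3m_j,\qquad|w_j|\le3m_j\xi_j.
\]
Moreover, $w_j'=3m_j$ at the end of the first quarter of each interval of rank $j$.

\emph{Functions of $t$.} The \emph{windows} of rank $j$ are the intervals $[z-\lambda_j,z+\lambda_j]$ with $z\in\de_j\mathbb Z$. Retain those which meet no window of smaller rank. Put $\chi_j(t):=(1-(t-z)^2/\lambda_j^2)^3$ on each retained window of rank $j$, and $\chi_j:=0$ elsewhere. These $C^2$ functions have disjoint supports, and
\[
0\le\chi_j\le1,\qquad|\chi_j'|\le6/\lambda_j,\qquad|\chi_j''|\le6/\lambda_j^2.
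\]

\emph{The DC function.} Define
\begin{gather*}
e(s,t):=\sum_{j\ge1}w_j(s)\chi_j(t),\qquad f(s,t):=a(s)+\tfrac12t^2+e(s,t),\\
h(s,t):=12a(s)+b(s)+t^2,\qquad g:=f+h.
\end{gather*}
The series converges in $C^1$. Let $e_k$ be a partial sum. In the sense of distributions, $\sd_{ss}(h\pm e_k)\ge b''$. On $\Sigma_j\times{\rm supp}\,\chi_j$, we have
\[
b''\ge2^{-j}\frac{m_j}{\xi_j},\qquad(\sd_{st}e_k)^2\le\frac{324m_j^2}{\lambda_j^2}\le2^{-j}\frac{m_j}{\xi_j},\qquad|\sd_{tt}e_k|\le\frac{18m_j\xi_j}{\lambda_j^2}\le1.
\]
Off these sets, $\sd_{st}e_k=\sd_{tt}e_k=0$. Thus the distributional Hessians of $h\pm e_k$ are positive semidefinite. So $h\pm e$ are convex, and so is $g$.

The first-order Taylor remainder of $h+e$ lies between $0$ and twice that of $h$. In case (i), it is therefore locally $O(\|x'-x\|^{1+\al})$. The proof of Lemma~\ref{coco} uses only convexity and this bound, and its conclusion then shows that $\nabla(h+e)$ is locally $\al$-H\"older. Hence so is $\nabla g$.

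\emph{The tilts.} Let $T$ be the set of $\bar t\in[0,1]$ with $d(\bar t,\de_j\mathbb Z)>2\lambda_j$ for all $j$. Then $|T|\ge1-\sum_j8\lambda_j/\de_j=1/2$. Take $\by=(v,\bar t)$ with $v\in(0,1)$ irrational and $\bar t\in T$. The windows of rank $j$ are more than $\lambda_j$ away from $\bar t$. Hence, for all $(s,t)$,
\begin{equation}\label{small}
|e(s,t)|\le\tfrac14(t-\bar t)^2,\qquad|\sd_te(s,t)|\le\tfrac12|t-\bar t|.
\end{equation}
Since $a'$ is rational on its intervals of constancy, there is a unique $\bar s$ with $a'(\bar s)=v$. By \eqref{small}, $\bx:=(\bar s,\bar t)$ is the only critical point of $f_{\by}$, and
\begin{equation}\label{val}
f_{\by}(s,t)-f_{\by}(\bx)\ge\int_s^{\bar s}(v-a')\ge0.
\end{equation}

\emph{Points with small residual.} Number the intervals of rank $j$ from left to right, starting at $0$. Let $km_j<v<(k+1)m_j$, so that $\bar s$ lies in interval $k$. For large $j$, we have $k\ge2$; let $I_j$ be interval $k-2$. On the first quarter of $I_j$, the function $a'+w_j'$ runs from $(k-2)m_j$ to $(k+5/4)m_j$. It therefore equals $v$ at some $s_j\in I_j$.

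Let $t_j$ be a point of $\de_j\mathbb Z$ nearest to $\bar t$. Its window lies within distance $\de_j<\lambda_{j-1}$ of $\bar t$, so it is retained. At $x_j:=(s_j,t_j)$, we thus have $\nabla f(x_j)=(v,t_j)$. Since $a'(s_j)\to v$, we have $x_j\to\bx$. On the gap following $I_j$, it holds that $v-a'\ge m_j$. Using \eqref{val}, we get
\begin{equation}\label{miss}
\|\nabla f(x_j)-\by\|\le\de_j,\quad\|x_j-\bx\|\ge r_j/2,\quad f_{\by}(x_j)-f_{\by}(\bx)\ge m_jr_j/2.
\end{equation}

In case (i), by \eqref{asym}, the three right-hand sides equal $m_j^{1/q+o(1)}$, $m_j^{1+o(1)}$ and $m_j^{2+o(1)}$. This rules out orders greater than $q$ in \eqref{sr} and exponents smaller than $1/(2q)$ in \eqref{Loj}. If $\al<1/3$, then $1/q>2$, so $\de_j/\eta_j\to0$, where $\eta_j:=f_{\by}(x_j)-f_{\by}(\bx)$. By concavity, \eqref{KL} would give $1\le\omega(\eta_j)\de_j/\eta_j\to0$, which is impossible.

In case (ii), \eqref{asym} shows that $\de_j$ decreases faster than every power of $r_j$. So \eqref{miss} rules out every order.
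\qed\end{proof}

\begin{remark}
The example separates two criteria of Kruger \cite{Kru}. The \emph{strict $q$-slope} is a lower limit of $q\|y-\by\|^{q-1}$ times the local rate of decrease of $\|y-\by\|$ along the graph, taken over points with $x\notin F^{-1}(\by)$. The \emph{modified strict $q$-slope} uses the maximum of this quantity and $\|y-\by\|^q/\|x-\bx\|$. By Theorem~\ref{T1}, under (A1) and (A2) the modified slope of $\sd f$ is positive at every critical point for almost every tilt.

In the example, the unmodified slopes of all orders vanish. To see this, consider the rectangle $I_j\times[\bar t-m_j,\bar t+m_j]$. On its vertical sides, $\chi_i=0$ for $i<j$ and $w_i'=0$ for $i\ge j$, so $|\sd_sf-v|\ge m_j$. On its horizontal sides, $|\sd_tf-\bar t|\ge m_j/2$ by \eqref{small}. As $\de_j<m_j/2$, the function $\|\nabla f-\by\|$ attains its minimum over the rectangle at an interior point. These local minimizers differ from $\bx$ and converge to it.
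\end{remark}

Theorem~\ref{T2}(ii) shows that H\"older continuity cannot be dropped from (A2). The last result shows that convexity cannot be dropped either. The tree-like construction is in the spirit of Kaufman's mapping \cite{Kau}, with oscillating corrections used to keep the mapping a gradient.

\begin{proposition}
There are a function $f:\R^2\to\R$, whose gradient is $\al$-H\"older for every $\al<1$, and a set $V$ of positive measure such that, for each $\by\in V$, the mapping $\nabla f$ is not H\"older metrically subregular of any order at some point $(\bx,\by)$ of its graph.
\end{proposition}

\begin{proof}
All squares below are closed and have sides parallel to the axes.

\emph{A correction.} Consider a square of side $R$ centred at $0$, numbers $l,w>0$ with $l/w\in\mathbb N$, and $t\in[-l,l]$. Fix a smooth $1$-periodic function $p$ which vanishes near the integers, with $|p'|\le1$ and $p'=1$ on an interval of length $1/4$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-1/4,1/4)$, equal to $1$ on $[-1/8,1/8]$, and with $|\chi'|\le16$. With $\rho:=Rw/(64l)$, put
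\[
v(x):=t\rho\,p(x_1/\rho)\,\chi(x_2/R)\quad\mbox{if }|x_1|\le R/4,
\]
and $v(x):=0$ otherwise. Then $v$ is smooth and supported in the concentric square of side $R/2$, and
\[
|\sd_1v|\le l,\qquad|\sd_2v|\le w,\qquad\|\nabla^2v\|\le Cl/\rho.
\]
Moreover, $\nabla v=(t,0)$ on at least $(l/w)^2$ disjoint squares of side $\rho/4$ inside the concentric square. We call $v$ and its translates \emph{horizontal corrections}. \emph{Vertical corrections} are obtained by exchanging the coordinates.

\emph{Blocks.} For $j\ge0$, put
\begin{gather*}
K_j:=2^{j+1},\qquad\eta_j:=\frac1{20(j+1)^2},\qquad l_0=R_0:=1,\\
l_{j+1}:=l_j/K_j,\qquad R_{j+1}:=(\eta_j/256)^2R_j/K_j.
\end{gather*}
\emph{Targets} of rank $j$ are the squares of the grid of mesh $l_j$ in $[0,1]^2$. A \emph{block} of rank $j$ for a target $P$ is a family of $K_j^2$ disjoint squares of side $R_j$, on which the gradient of the function constructed so far equals the centre of $P$.

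To \emph{process} a block, assign its squares bijectively to the targets $P'\subset P$ of rank $j+1$. In the square assigned to $P'$, add a horizontal correction with $l=l_j$ and $w=\eta_jl_j$. In one of the resulting squares, add a vertical correction with $l=l_j$ and $w=\eta_jl_{j+1}$. Choose the two values of $t$ so as to move the gradient to the centre of $P'$. This produces at least $(K_j/\eta_j)^2\ge2K_{j+1}^2$ squares of side $R_{j+1}$, from which we form two blocks for $P'$.

Choose integers $N_j>j$ with $l_{N_j}\le R_j^j$. Start from the linear function with gradient $(1/2,1/2)$ and one \emph{main} block of rank $0$. At stage $j$, process all main blocks of rank $j$. In each of their squares, declare one new block main and the other \emph{auxiliary}, with terminal rank $N_{j+1}$. Also process every auxiliary block of rank $j$ whose terminal rank exceeds $j$. In each of its squares, keep one new block, which is auxiliary with the same terminal rank.

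The squares processed at stage $j$ are disjoint. So the sum $v_j$ of the corrections of this stage satisfies $\|\nabla v_j\|\le Cl_j$ and $\|\nabla^2v_j\|\le Cl_j/R_{j+1}$. We have $l_j=2^{-j(j+1)/2}$ and $l_j/R_{j+1}=2^{O(j\log j)}$. Hence the $\al$-H\"older seminorms of $\nabla v_j$, which are at most $Cl_j^{1-\al}(l_j/R_{j+1})^\al$, are summable for every $\al<1$. All supports lie in a fixed bounded set. The construction therefore converges to a function $f$ of the required smoothness.

\emph{The tilts.} At every finite stage, each value of the gradient lies, for some $j$, either within $\eta_jl_j$ of a horizontal line through centres of targets of rank $j$, or within $\eta_jl_{j+1}$ of a vertical line through centres of targets of rank $j+1$. Let $V$ be $[0,1]^2$ with all these strips removed. Then $|V|\ge1-4\sum_j\eta_j>0$.

Let $\by\in V$, and choose nested targets $P_j\ni\by$ of rank $j$. In the main block for $P_j$, let $S_j$ be the square assigned to $P_{j+1}$. The squares $S_j$ decrease to a point $\bx$, and $\nabla f(\bx)=\by$. For $j\ge1$, the square $S_{j-1}$ also contains an auxiliary block for $P_j$. Let $S_j'$ be its square assigned to $P_{j+1}$.

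Only finitely many corrections act on $S_j'$, so $\nabla f\ne\by$ on $S_j'$. On the other hand, the concentric square of half the size contains a point $z_j$ at which $\nabla f$ equals the centre of $P_{N_j}$. Thus $z_j\to\bx$, while
\[
d(z_j,(\nabla f)^{-1}(\by))\ge R_j/4,\qquad\|\nabla f(z_j)-\by\|\le R_j^j.
\]
This rules out \eqref{sr} for every order.
\qed\end{proof}

\end{document}
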